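\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\mv}[1]{\langle #1\rangle}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\title{The largest load admitting retrieval states in Dense Associative Memories with Boolean or extremely noisy patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The critical load of an associative memory is the load beyond which retrieval states cease to exist, even as metastable states. By a retrieval state we mean a neighbourhood of a pattern, with small overlaps on the other patterns, that is enclosed by an extensive free-energy barrier.

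We determine this load exactly, after optimisation over the temperature, for two networks with independent uniform patterns. One is the \emph{minimal dense associative memory}, which stores $K=\alpha N$ patterns buried in Gaussian noise of order $\sqrt N$. The other is the Hebbian network of order $P\ge3$ without self-interactions, with $K=\alpha N^{P-1}$. Below an explicit $\alpha_c$, given by a one-dimensional maximisation, a retrieval state exists at an explicit temperature. Above $\alpha_c$ there is none at any temperature, zero included. For the minimal network the second statement extends to every cost function of the Hebbian couplings that satisfies a Lipschitz condition. No replica symmetry is assumed.

At the noise level for which the value $0.65$ had been predicted for the minimal network, the formula evaluates to $\alpha_c\simeq0.554$. It also gives the sharp number of unlabelled noisy presentations that this network needs in order to store patterns which are undetectable in a single presentation.
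\end{abstract}

\section{Introduction}

Since Amit, Gutfreund and Sompolinsky \cite{AGS}, the storage capacity of an attractor network has been identified with a spinodal point: the load at which the local minimum of the free energy near a pattern disappears. Dense networks, whose neurons interact in groups of $P$, store of order $N^{P-1}$ patterns \cite{BV,KH}, and Gardner estimated the prefactor with replicas \cite{Gardner}.

Agliari et al.\ \cite{AABCF} and Alemanno, Centonze and Fachechi \cite{ACF} proposed to exchange this large capacity for tolerance to noise (see also \cite{AD}). The \emph{Minimal Dense Associative Memory} (MDAM) of \cite{ACF} has $P=4$ and stores only $\alpha N$ patterns, each presented as a rank-one matrix plus noise of order $\sqrt N$. A replica symmetric computation led to the critical load $0.65$, the largest then known for a network with this tolerance. This leaves two questions. What is the true critical load? Could another cost function, built from the same couplings, do better?

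Rigorous work has not located such spinodal points. Newman proved that energy barriers surround the patterns at sufficiently small load \cite{Newman}, and Bovier and Niederhauser studied the spin-glass transition of dense networks \cite{BN}. Very recently the pressure of the Hopfield model \cite{Ali} and of non-convex spin glasses \cite{CHI,CCM} has been expressed through infinite-dimensional variational problems. To read a capacity from such a formula one would have to decide, at every temperature, whether a Parisi-type value is monotone in the Mattis magnetization. To our knowledge this has not been done.

Here we answer the first question, and the second within a large class of cost functions. The same proof gives the critical load of Gardner's network for every $P\ge3$. The main step is a converse that holds at all temperatures at once. If a barrier encloses a pattern, then the barycentre of the enclosed states hardly moves when the pattern is changed slightly and the couplings are kept fixed. We prove that any estimator with this insensitivity obeys a scalar cavity bound, however it was produced. The low-temperature Gibbs measure therefore never has to be analysed. The same bound also supplies the lower estimate needed to construct the barrier below $\alpha_c$.

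The optimal temperature lies on a Nishimori line, and our converse is a metastable counterpart of Nishimori's bound on equilibrium ferromagnetic order \cite{Nishimori}. The scalar equation on that line is familiar from multispin ferromagnets and spiked tensors \cite{GNS,Lesieur}, and Th\'eriault and Tantari used the line for dense networks in a teacher--student setting \cite{TT}. Barriers in planted models are usually studied through the Franz--Parisi potential \cite{FP,EMS}. Our upper bound on it combines Guerra's interpolation \cite{Guerra}, as used in \cite{EK}, with the Ghirlanda--Guerra identities \cite{GG} at a contact point, an idea of Mourrat \cite{Mourrat}. The integration over side information is modelled on the area theorem of coding theory \cite{MMU}.

\section{Dense Associative Memories and their critical load}

Throughout, $\xi^1,\dots,\xi^K$ are independent and uniform in $\{\pm1\}^N$, and $m_\mu(\sigma)=\xi^\mu\cdot\sigma/N$ are the Mattis magnetizations. We write $|\cdot|$ for the Euclidean norm and $Dx$ for the standard Gaussian measure. ``With high probability'' means with probability tending to one. Constants $C,c$ do not depend on $N$.

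\begin{Definition}
\emph{(A)} In the MDAM, $K/N\to\alpha>0$, and the stored matrices are
\[
\eta^\mu_{ij}=\xi^\mu_i\xi^\mu_j+\sqrt{N/\lambda}\,J^\mu_{ij}\qquad(i<j),
\]
with $\lambda>0$ and independent standard Gaussian $J^\mu_{ij}$. The cost function is
\begin{equation}\label{HA}
\cH(\sigma)=-\frac12\sum_{\mu=1}^KV_\mu(\sigma)^2,\qquad V_\mu(\sigma)=\sqrt{\frac{2\lambda}{N^3}}\sum_{i<j}\eta^\mu_{ij}\sigma_i\sigma_j .
\end{equation}
\emph{(B)} In the Boolean network of order $P\geq3$, $K/N^{P-1}\to\alpha>0$ and
\begin{equation}\label{HB}
\cH(\sigma)=-N^{1-P}\sum_{\mu=1}^K\sum_{|T|=P}\xi^\mu_T\,\sigma_T,\qquad \sigma_T=\prod_{i\in T}\sigma_i,\quad T\subset\{1,\dots,N\}.
\end{equation}
\end{Definition}

In case (A) the signal+noise decomposition reads
\begin{equation}\label{dec}
V_\mu=\ell_\mu+g_\mu,\qquad \ell_\mu=\sqrt{\frac{\lambda N}2}\Big(m_\mu^2-\frac1N\Big),\qquad g_\mu(\sigma)=\frac{\sqrt2}N\sum_{i<j}J^\mu_{ij}\sigma_i\sigma_j .
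\end{equation}
The $g_\mu$ are independent, with covariance $(\sigma\cdot\sigma'/N)^2-1/N$. We regard $V$ and $g$ as maps into $\R^K$, with basis $e_1,\dots,e_K$, and put $\|V\|=\max_\sigma|V(\sigma)|$. The norm $\|g\|$ is a $1$-Lipschitz function of $J$ with mean $O(\sqrt N)$.

\begin{Remark}\label{rem:source}
The cost function of \cite{ACF}, whose noise has amplitude $\sqrt K$, is a positive multiple of \eqref{HA} up to terms that are uniformly $o(N)$ with high probability. Such terms do not affect our statements. A symmetric noise matrix corresponds to $\lambda=1/\alpha$. The averages in \cite{ACF} treat $J_{ij}$ and $J_{ji}$ as independent, which corresponds to $\lambda=2/\alpha$.
\end{Remark}

\begin{Definition}\label{def:ret}
For $\beta\in(0,\infty)$, $\varepsilon\in(0,1]$ and an interval $I$, let
\[
Z_\varepsilon(I)=\sum_\sigma e^{-\beta\cH(\sigma)}\,\mathbf 1\Big\{m_1\in I,\ \max_{\nu\ge2}|m_\nu|\le\varepsilon\Big\}.
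\]
For $\beta=\infty$, let $Z_\varepsilon(I)$ be the maximum of $e^{-\cH}$ over the same set. For $r\in(0,1)$ and $\rho,c>0$, the \emph{barrier event} is
\begin{equation}\label{barrier}
\mathcal B=\big\{Z_\varepsilon([r-\rho,r+\rho])<e^{-cN}Z_\varepsilon([r,1])\big\}.
\end{equation}
The network \emph{retrieves} at $\beta$ if there are $r,\rho,c$ such that $\PP(\mathcal B)\to1$ for all sufficiently small $\varepsilon$.
\end{Definition}

Small $\varepsilon$ selects pure states. The choice $\varepsilon=1$, $\beta=\infty$ gives energy barriers of the kind considered in \cite{Newman}.

\begin{Definition}
In case (A), a cost function $\cH(\sigma)=\mathcal E_N(V;\sigma)$ is \emph{stable} if $\mathcal E_N(OV;\sigma)=\mathcal E_N(V;\sigma)$ for every orthogonal $K\times K$ matrix $O$ and, for every $L$,
\[
\max_\sigma|\mathcal E_N(V;\sigma)-\mathcal E_N(V';\sigma)|\le C_L\sqrt N\,\|V-V'\|\qquad\text{whenever }\|V\|,\|V'\|\le L\sqrt N .
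\]
\end{Definition}

The first condition says that the cost depends only on the Hebbian couplings $\sum_\mu\eta^\mu\otimes\eta^\mu$. Examples are \eqref{HA}, any $N\phi(|V(\sigma)|^2/N)$ with $\phi$ locally Lipschitz, and the free energy of \eqref{HA} in a ball centred at $\sigma$.

The answer is expressed through
\begin{equation}\label{gamma}
F(h)=\int Dx\,\tanh(h+\sqrt h\,x),\qquad
\gamma(m)=\frac{\lambda^2m^3}{2\alpha+\lambda m^2}\ \ \text{(A)},\qquad
\gamma(m)=\frac{m^{P-1}}{(P-1)!\,\alpha}\ \ \text{(B)}.
\end{equation}
For $t\ge0$, let $m_*(t)$ be the largest solution in $[0,1]$ of $m=F(t+\gamma(m))$, and let $m_*=m_*(0)$.

\begin{Theorem}\label{main}
Define
\begin{align}
\alpha_c&=\frac\lambda2\,\sup_{h>0}F(h)^2\Big(\frac{\lambda F(h)}h-1\Big),&\beta_*&=\frac{\lambda}{2\alpha+\lambda}&&\text{in case (A)},\label{acA}\\
\alpha_c&=\frac1{(P-1)!}\,\sup_{h>0}\frac{F(h)^{P-1}}h,&\beta_*&=\frac1\alpha&&\text{in case (B)}.\label{acB}
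\end{align}
\begin{enumerate}
\item[(i)] If $\alpha<\alpha_c$, the network retrieves at $\beta_*$, with some $r<m_*$. Moreover, fix $\delta>0$ and a sufficiently small $\varepsilon$, and restrict the Gibbs measure to $\{m_1\ge r,\ \max_{\nu\ge2}|m_\nu|\le\varepsilon\}$. With high probability, all but an exponentially small part of this measure lies in $\{|m_1-m_*|\le\delta,\ \max_{\nu\ge2}|m_\nu|\le\varepsilon/2\}$.
\item[(ii)] If $\alpha>\alpha_c$, the network retrieves at no $\beta\in(0,\infty]$. More precisely, $\PP(\mathcal B)\to0$ for all $\beta,r,\rho,c$ and all sufficiently small $\varepsilon$.
\item[(iii)] In case (A), if $\alpha>\alpha_c$, then $\PP(\mathcal B)\to0$ for every stable cost function, all $\beta,r,\rho,c$ and every $\varepsilon\in(0,1]$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
By symmetry, (i) holds for all but $o(K)$ patterns. It makes the whole boundary of the restricted set exponentially light. Glauber dynamics started from the restricted measure therefore stays in that set for an exponentially long time.
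\end{Remark}

Substituting $m=F(h)$ shows that $m_*=0$ if $\alpha>\alpha_c$, and that $\gamma(m)>F^{-1}(m)$ for some $m$ if $\alpha<\alpha_c$. The next two subsections approach $\alpha_c$ from above and from below, in Gaussian models with a single pattern. The third returns to the networks.

\subsection{Route One: Cavity method}

The cost \eqref{HA} is invariant under rotations of $\R^K$, so it does not know which direction carries the pattern $\xi^1$. We treat that direction as an unknown hidden layer. Put $s=\lambda/(2\alpha)$.

\begin{Definition}\label{def:planted}
Fix $t\ge0$ and a centred law $\pi$ with unit variance and finite support. The \emph{signal} $X$ consists of a uniform $\xi\in\{\pm1\}^N$ and, in case (A), an independent $z\sim\pi^{\otimes K}$. Its coordinates are called \emph{sites}. The \emph{data} $D$ consist of
\begin{align*}
Y^\mu_{ij}&=\theta z_\mu\xi_i\xi_j+J^\mu_{ij}\quad(i<j),&&K/N\to\alpha,\quad\theta^2N^2\to2s&&\text{in case (A)},\\
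Y_T&=\theta\,\xi_T+J_T\quad(|T|=P),&&\theta^2N^{P-1}\to1/\alpha&&\text{in case (B)},
\end{align*}
of the cue $y=\sqrt t\,\xi+w$, and of an arbitrary independent auxiliary variable. Here $J,w$ are independent standard Gaussians. Any sequence of such models with $N\to\infty$ is a \emph{planted sequence}. We write $u=\xi/\sqrt N$ and $v=z/\sqrt K$.
\end{Definition}

\begin{Definition}
For a function $f(D,X)$ with values in a Euclidean space, let
\[
\Gamma(f)=\sum_{\tilde X}|f(D,\tilde X)-f(D,X)|^2 ,
\]
where $\tilde X$ runs over the signals that differ from $X$ at one site, and $D$ is kept fixed. A sequence of such functions is \emph{slow} if $|f|$ is uniformly bounded and $\E\Gamma(f)\to0$.
\end{Definition}

A slow function may look at the signal itself, provided it is insensitive to it. For comparison, $\Gamma(u)=4$.

Let $F_\pi(h)=\E\big[\E(z_1\mid\sqrt h\,z_1+x)^2\big]$, with $x$ standard Gaussian. This function is continuous and nondecreasing, and it equals $F$ when $\pi$ is uniform on $\pm1$. Put $\gamma^\pi(m)=\lambda mF_\pi(sm^2)$ in case (A) and $\gamma^\pi=\gamma$ in case (B). Let $m^\pi_*(t)$ be the largest solution of $m=F(t+\gamma^\pi(m))$.

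\begin{Proposition}\label{prop:slow}
For every planted sequence and every slow $\R^N$-valued $f$,
\begin{equation}\label{slowbound}
\E[u\cdot f]\le\sqrt{m_*^\pi(t)}\;\E|f|+o(1).
\end{equation}
\end{Proposition}

The proof is given in Appendix \ref{app:cavity}. We now show that a barrier produces a slow function.

Let $\omega(\sigma)\ge0$ be any weight that depends only on the data, and fix $r\in(0,1)$ and $\rho,c>0$. The \emph{well} of $\zeta\in\{\pm1\}^N$ is $\{\sigma:\sigma\cdot\zeta/N\ge r\}$, and its \emph{shell} is $\{\sigma:|\sigma\cdot\zeta/N-r|\le\rho\}$. Let $\mathcal G$ be the set of $\zeta$ whose shell weighs less than $e^{-cN}$ times their well. Let $\bar\sigma(\zeta)$ be the barycentre of $\omega$ on the well of $\zeta$, or zero if the well has no weight.

\begin{Proposition}\label{prop:barrier}
For every planted sequence and every such weight:
\begin{enumerate}
\item[(a)] if $r^2>m_*^\pi(t)$, then $\PP(\xi\in\mathcal G)\to0$;
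\item[(b)] if $\PP(\xi\in\mathcal G)\to1$, then $\liminf N^{-1}\E|\xi-\bar\sigma(\xi)|^2\ge1-m_*^\pi(t)$.
\end{enumerate}
\end{Proposition}

\begin{proof}
With $d$ the Hamming distance, set
\[
\chi(\zeta)=\Big(1-\frac{4\,d(\zeta,\mathcal G)}{\rho N}\Big)_+,\qquad f=\chi(\xi)\,\frac{\bar\sigma(\xi)}{\sqrt N}.
\]
Suppose that $\chi(\xi)>0$ and $N$ is large. Then $\xi$ and its neighbours lie within distance $\rho N/2$ of some $\zeta_0\in\mathcal G$. Their wells differ from the well of $\zeta_0$ only inside the shell of $\zeta_0$. Their barycentres are thus within $Ce^{-cN}\sqrt N$ of $\bar\sigma(\zeta_0)$. Since $\chi$ is $4/(\rho N)$-Lipschitz, we obtain $\Gamma(f)\le C/N+CNe^{-2cN}$ everywhere, and $f$ is slow.

We have $u\cdot f\ge r\chi(\xi)$ and $|f|\le\chi(\xi)$. Hence \eqref{slowbound} gives $(r-\sqrt{m_*^\pi(t)})\,\E\chi(\xi)\le o(1)$, which proves (a). It also gives
\[
\E|u-f|^2\ge1-2\sqrt{m^\pi_*(t)}\,\E|f|+(\E|f|)^2-o(1)\ge1-m^\pi_*(t)-o(1).
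\]
Since $\chi=1$ on $\mathcal G$, this proves (b).
\end{proof}

\subsection{Route Two: Interpolation method}

We need three facts about the scalar functions, proved in Appendix \ref{app:scalar}. Put $\Theta=F^{-1}-\gamma$.

\begin{Lemma}\label{lem:scalar}
\begin{enumerate}
\item[(a)] If $\alpha<\alpha_c$, there is $m_-\in(0,m_*)$ such that $\Theta<0$ on $(m_-,m_*)$. On $[m_*,1)$ the function $\Theta$ increases strictly from $0$ to $\infty$.
\item[(b)] For $m\in(0,1)$,
\[
\max_{h\ge0}\min_{b\in\R}\Big[\int Dx\,\ln2\cosh(b+\sqrt h\,x)-bm-\frac h2(1-m)\Big]=\frac12\int_m^1F^{-1}<\infty .
\]
\item[(c)] There are laws $\pi_k$ as in Definition \ref{def:planted} with $\limsup_k m_*^{\pi_k}(t)\le m_*(t)$ for all $t\geq 0$.
\end{enumerate}
\end{Lemma}

\begin{Definition}
The \emph{one-pattern} cost functions are
\[
\cH^\circ=-\frac12|\ell_1e_1+g|^2\ \ \text{(A)},\qquad
\cH^\circ=-N^{1-P}\sum_{|T|=P}\big(\xi^1_T+\sqrt{K-1}\,J_T\big)\sigma_T\ \ \text{(B)}.
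\]
Let $Z^\circ(I)=\sum_{m_1\in I}e^{-\beta\cH^\circ}$. At $\beta_*$, with a cue of strength $t$, define
\[
U_t(\sigma)=-\beta_*\cH^\circ(\sigma)+tNm_1+\sqrt t\,w\cdot\sigma,\qquad
A_N(t,I)=\frac1N\ln\sum_{m_1\in I}e^{U_t(\sigma)-U_t(\xi^1)} .
\]
\end{Definition}

The laws of $A_N$ and $Z^\circ$ do not depend on $\xi^1$. Both $NA_N$ and $\ln Z^\circ$ are $C\sqrt N$-Lipschitz in the Gaussian variables. In case (A) this holds on the convex set $\{\|g\|\le L\sqrt N\}$, whose complement is exponentially unlikely for large $L$. By Gaussian concentration, $A_N$ and $N^{-1}\ln Z^\circ$ deviate from their means by a fixed amount only with exponentially small probability, uniformly in $I$.

\begin{Proposition}\label{prop:upper}
For $t\ge0$ and every closed interval $I\subset(0,1]$ of positive length,
\begin{equation}\label{S}
\limsup_N\E A_N(t,I)\le\max_{m\in I}S_t(m),\qquad S_t(m)=\frac12\int_m^1\big(\Theta(m')-t\big)\,dm' .
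\end{equation}
\end{Proposition}

\begin{proof}
There are at most $N+1$ values of $m_1$. By concentration, it suffices to treat one slice $m_1=m$, where $m=m_N$ converges. If $m\to1$, the slice has $e^{o(N)}$ points, and a Gaussian union bound gives $\E\max(U_t(\sigma)-U_t(\xi^1))\le o(N)$ on it. This agrees with $S_t(1)=0$. We may therefore assume that $m$ stays in a compact subset of $(0,1)$. Since $\E A_N$ is uniformly Lipschitz in $t$, we may also assume $t>0$.

\emph{The interpolation.} For $\tau\in[0,1]$, set in case (A)
\[
\Omega_\tau(\sigma)=\int Dz\,\exp\Big(\sqrt s\,z\cdot\big(\ell_1e_1+\sqrt\tau\,g(\sigma)+\sqrt{1-\tau}\,m\,w'\big)-\frac s2\big(\tau+(1-\tau)m^2\big)|z|^2\Big),
\]
where $w'\in\R^K$ is a new standard Gaussian vector. In case (B), let $G$ be the Gaussian part of $U_0$. Its covariance is $\kappa N(\sigma\cdot\sigma'/N)^P+o(N)$, with $\kappa=1/(P!\,\alpha)$. Set
\[
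\Omega_\tau(\sigma)=\exp\Big(\sqrt\tau\,G(\sigma)+\kappa Nm^P-\frac{\kappa N}2\big(\tau+(1-\tau)m^P\big)\Big).
\]
The interpolating pressure is
\[
\varphi(\tau,h)=\frac1N\E\ln\sum_{m_1=m}\Omega_\tau(\sigma)\,e^{\sqrt h\,w\cdot\sigma}-\frac h2(1-m).
\]
Note that $\int_0^m\gamma$ equals $\alpha[sm^2-\ln(1+sm^2)]$ in case (A) and $\kappa m^P$ in case (B). In case (A), $\beta_*=s/(1+s)$ and $\ell_1^2=sKm^4+o(N)$. After the Gaussian integrations we find, in both cases,
\[
\ln\Omega_1(\sigma)=U_0(\sigma)-\E U_0(\xi^1)+\frac N2\int_0^1\gamma+o(N),\qquad
\E\ln\Omega_0=\frac N2\int_0^m\gamma+o(N),
\]
and $\Omega_0$ is constant on the slice. It follows that
\begin{align}
\E A_N(t,\{m\})&=\varphi(1,t)-\frac t2(1-m)-\frac12\int_0^1\gamma+o(1),\label{end1}\\
\sup_h\varphi(0,h)&\le\frac12\int_0^m\gamma+\frac12\int_m^1F^{-1}+o(1).\label{end0}
\end{align}
For \eqref{end0} we bounded $\mathbf 1\{m_1=m\}$ by $e^{bN(m_1-m)}$ and used Lemma \ref{lem:scalar}(b). It remains to prove that $\varphi(1,t)\le\sup_h\varphi(0,h)+o(1)$.

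Let $\mv\cdot$ be the interpolating Gibbs average over $\sigma$ and, in case (A), $z$. Let $q_{ab}=\sigma^a\cdot\sigma^b/N$ and $p_{ab}=z^a\cdot z^b/K$ be the replica overlaps. Given $\sigma$, the vector $z$ is Gaussian, with covariance at most the identity and mean of norm at most $C(\sqrt N+\|g\|+|w'|)$. So $p_{ab}$ has bounded moments. Integration by parts gives
\begin{equation}\label{stream}
\partial_h\varphi=\frac12\big(m-\E\mv{q_{12}}\big),\qquad
\partial_\tau\varphi=o(1)-\begin{cases}\frac\lambda4\,\E\mv{p_{12}(q_{12}^2-m^2)}&\text{(A)},\\[2pt] \frac\kappa2\,\E\mv{q_{12}^P-m^P}&\text{(B)}.\end{cases}
\end{equation}

\emph{The contact point.} Fix $\delta\in(0,1)$, and let $(\tau,h)$ maximise $\varphi+\delta\ln h-\delta\tau$ on $[0,1]\times(0,\infty)$. A maximiser exists because $\varphi\le C+\sqrt h-h(1-m)/2$. Comparison with $h=1$ shows that $h\le C$, uniformly in $\delta$. Stationarity in $h$ gives
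\begin{equation}\label{qbar}
\bar q:=\E\mv{q_{12}}=m+2\delta/h\ge m,\qquad\text{and hence}\qquad h\ge2\delta .
\end{equation}
Let $\mathcal F(a)=N^{-1}\ln\sum_{m_1=m}\Omega_\tau e^{a\,w\cdot\sigma}$ and $\mathcal L=w\cdot\sigma/N$. The function $\mathcal F$ is convex, and its variance is $O(1/N)$ by the Gaussian Poincar\'e inequality. At $a=\sqrt h$, maximality gives
\[
\E\mathcal F(a+b)\le\E\mathcal F(a)+b\,\E\mathcal F'(a)+C_\delta b^2\qquad(|b|\le a/2).
\]
This bounds $\E\mathcal F''(a)=N\E\mv{(\mathcal L-\mv{\mathcal L})^2}$. Comparing $\mathcal F'(a)=\mv{\mathcal L}$ with the difference quotients at $b=\pm N^{-1/4}$, it also gives $\E|\mv{\mathcal L}-\E\mv{\mathcal L}|=O(N^{-1/4})$. As $\mathcal L$ has bounded moments, $\E\mv{(\mathcal L-\E\mv{\mathcal L})^2}\to0$.

Let $\phi_{12}$ be $q_{12}^k$ or $q_{12}^kp_{12}$, and put $\bar\phi=\E\mv{\phi_{12}}$. Integrate by parts in $\E\mv{\phi_{12}\mathcal L(\sigma^1)}$, $\E\mv{\phi_{12}\mathcal L(\sigma^3)}$ and $\E\mv{\mathcal L}$. This yields the Ghirlanda--Guerra identities
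\[
\E\mv{\phi_{12}(q_{12}-2q_{13})}=-\bar q\bar\phi+o(1),\qquad
\E\mv{\phi_{12}(2q_{13}-3q_{34})}=-\bar q\bar\phi+o(1).
\]
We can write $\phi_{12}=\Psi^1\cdot\Psi^2$ for a tensor $\Psi$ depending on one replica. The squared norm of the covariance between $\Psi$ and $\sigma/\sqrt N$ is $\mv{\phi_{12}(q_{12}-2q_{13}+q_{34})}$. By the two identities,
\[
0\le\E\mv{\phi_{12}(q_{12}-2q_{13}+q_{34})}=\frac13\big(\E\mv{\phi_{12}q_{12}}-\bar q\bar\phi\big)+o(1).
\]
Iterating, and using \eqref{qbar} and $\mv{p_{12}}\ge0$, we get
\[
\E\mv{q_{12}^2p_{12}}\ge m^2\,\E\mv{p_{12}}-o(1),\qquad \E\mv{q_{12}^P}\ge m^P-o(1).
\]
Thus $\partial_\tau\varphi\le o(1)$ at the maximiser. If $\tau>0$, maximality would require $\partial_\tau\varphi\ge\delta$. Hence $\tau=0$ for large $N$, and
\[
\varphi(1,t)+\delta\ln t-\delta\le\sup_h\varphi(0,h)+\delta\ln C .
\]
Let $N\to\infty$ and then $\delta\to0$.
\end{proof}

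The matching lower bound at the bottom of the well comes from Route One.

\begin{Proposition}\label{prop:lower}
If $\alpha<\alpha_c$ and $r\in(m_-,m_*)$, then $\liminf_N\E A_N(0,[r,1])\ge S_0(m_*)$.
\end{Proposition}

\begin{proof}
By Lemma \ref{lem:scalar}(a), $m_*(t)$ is the unique solution of $\Theta=t$ in $[m_*,1)$. It is continuous and tends to $1$. Therefore $\Sigma(t):=S_t(m_*(t))=\max_{[m_*,1]}S_t$ satisfies
\[
\Sigma'(t)=-\tfrac12\big(1-m_*(t)\big),\qquad\Sigma(\infty)=0 .
\]
Choose $\rho$ with $[r-\rho,r+\rho]\subset(m_-,m_*)$. For every $m$ in this interval and every $t\ge0$,
\begin{equation}\label{gap}
S_t(m)-\Sigma(t)=\frac12\int_m^{m_*(t)}(\Theta-t)\le\frac12\int_{r+\rho}^{m_*}\Theta=:-\Delta<0 .
\end{equation}

Let $a_N(t)=\E A_N(t,[r,1])$. It is nonnegative, because the sum contains $\sigma=\xi^1$. If $\bar\sigma$ is the barycentre of $e^{U_t}$ on $\{m_1\ge r\}$, integration by parts gives
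\begin{equation}\label{area}
a_N'(t)=-\frac1{2N}\,\E|\xi^1-\bar\sigma|^2 .
\end{equation}
Consider any subsequence along which the uniformly Lipschitz functions $a_N$ converge, and call the limit $a$.

In case (B), $e^{U_t}$ is a function of planted data, with $\xi=\xi^1$ and $\theta=(K-1)^{-1/2}$. In case (A), take $\theta=\sqrt{\lambda/(NK)}$. The planted data then determine the field
\begin{equation}\label{Vpi}
V^\pi(\sigma):=\Big(\frac{\sqrt2}N\sum_{i<j}Y^\mu_{ij}\sigma_i\sigma_j\Big)_{\mu\le K}=\ell_1(\sigma)\,v+g(\sigma).
\end{equation}
We use $V^\pi$ in place of $\ell_1e_1+g$ in the definition of $U_t$. A rotation turns $V^\pi$ into $|v|\ell_1e_1$ plus a copy of $g$, and $|v|\to1$. The replacement thus changes every $A_N(t,I)$ by $o(1)$ in $L^1$. It preserves \eqref{area} and the limit $a$.

Suppose that $a>\Sigma-\Delta$ on $[t_1,t_2]$. At each $t$ in this interval, Proposition \ref{prop:upper}, \eqref{gap} and concentration show that $\xi\in\mathcal G$ with high probability, for the weight $e^{U_t}$ and some $c>0$. Proposition \ref{prop:barrier}(b), \eqref{area} and Fatou's lemma give
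\[
a(t_1)-a(t_2)\ge\frac12\int_{t_1}^{t_2}\big(1-m_*^\pi(t)\big)\,dt .
\]
By Lemma \ref{lem:scalar}(c), we may replace $m_*^\pi$ by $m_*$ here. So $a-\Sigma$ is nonincreasing on every interval on which it exceeds $-\Delta$. It is continuous, and $\liminf_{t\to\infty}(a-\Sigma)\ge0$. Following it backwards from $t=\infty$, we conclude that $a\ge\Sigma$ on $[0,\infty)$.
\end{proof}

\subsection{Phase Diagram}

The next lemma, proved in Appendix \ref{app:others}, accounts for the patterns that are not being retrieved.

\begin{Lemma}\label{lem:transfer}
For every finite $\beta$ there is $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and every interval $I\subset[-1,1]$ of positive length:
\begin{enumerate}
\item[(a)] $N^{-1}\big(\ln Z_\varepsilon(I)-\E\ln Z^\circ(I)\big)\to0$ in probability;
\item[(b)] $Z_\varepsilon(I)-Z_{\varepsilon/2}(I)\le e^{-c_\varepsilon N}Z_\varepsilon(I)$ with high probability, for some $c_\varepsilon>0$.
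\end{enumerate}
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Choose $[r-\rho,r+\rho]\subset(m_-,m_*)$. By Lemma \ref{lem:scalar}(a), $m_*$ is the unique maximiser of $S_0$ on $[r-\rho,1]$. For small $\delta$, let $I$ be one of the intervals $[r-\rho,r+\rho]$, $[r,m_*-\delta]$ and $[m_*+\delta,1]$. Propositions \ref{prop:upper} and \ref{prop:lower} give, at $\beta_*$,
\[
\limsup_N\frac1N\big(\E\ln Z^\circ(I)-\E\ln Z^\circ([r,1])\big)\le\max_IS_0-S_0(m_*)<0 .
\]
Lemma \ref{lem:transfer}(a) transfers these gaps to $Z_\varepsilon$. Lemma \ref{lem:transfer}(b) controls the other magnetizations.

For (ii) and (iii) we may take $\beta$ finite. Indeed, there are $2^N$ configurations, so a barrier at $\beta=\infty$ is also a barrier at every $\beta\ge1+(\ln2)/c$. Recall that now $m_*=0$.

(ii) Case (A) is contained in (iii). In case (B), suppose that $\PP(\mathcal B)$ stays bounded away from zero along a subsequence, for some $\varepsilon\le\varepsilon_0$. By Lemma \ref{lem:transfer}(a) and concentration, $Z^\circ$ then satisfies \eqref{barrier} with $c/2$, with high probability along that subsequence. The weight $e^{-\beta\cH^\circ}$ is a function of planted data with $t=0$. This contradicts Proposition \ref{prop:barrier}(a).

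(iii) By Lemma \ref{lem:scalar}(c), choose $\pi$ with $m_*^\pi(0)<r^2$. Take the planted model of \eqref{Vpi} with $t=0$, $\xi=\xi^1$ and auxiliary variable $(\xi^\nu)_{\nu\ge2}$. Put
\[
\tilde V=V^\pi+\sum_{\nu\ge2}\ell_\nu e_\nu,\qquad
\omega(\sigma)=e^{-\beta\mathcal E_N(\tilde V;\sigma)}\,\mathbf 1\Big\{\max_{\nu\ge2}|m_\nu|\le\varepsilon\Big\}.
\]
This weight depends only on the data. Let $O$ be the reflection that exchanges $v/|v|$ and $e_1$ (the identity if $v=0$), and set $V=\sum_\mu\ell_\mu e_\mu+Og$. Jointly with the patterns, $V$ has exactly the law \eqref{dec} of the MDAM.

The entries of $v$ are $O(K^{-1/2})$ and $|v|\to1$. Hence, with high probability, $|Oe_\nu-e_\nu|\le CK^{-1/2}$ for all $\nu\ge2$. Also $\max_\sigma\sum_\nu m_\nu^2\le C$ with high probability, since the pattern matrix has operator norm $O(\sqrt N)$. Therefore
\[
\|O\tilde V-V\|\le C\sqrt N\,\big||v|-1\big|+CK^{-1/2}\max_\sigma\sum_{\nu\ge2}|\ell_\nu|=o(\sqrt N)
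\]
in probability. By stability, $\mathcal E_N(V;\cdot)$ and $\mathcal E_N(\tilde V;\cdot)$ differ uniformly by $o(N)$. Outside an event of vanishing probability, $\mathcal B$ thus implies $\xi\in\mathcal G$ with constant $c/2$. Proposition \ref{prop:barrier}(a) concludes the proof.
\end{proof}

Numerical evaluation of \eqref{acA} and \eqref{acB} gives the following values. For the MDAM we solved $\alpha=\alpha_c(\lambda)$ along the two curves of Remark \ref{rem:source}.
\begin{center}
\begin{tabular}{c|cccc}
network&(A), $\lambda=2/\alpha$&(A), $\lambda=1/\alpha$&(B), $P=3$&(B), $P=4$\\\hline
critical load&$0.554$&$0.325$&$0.155$&$0.038$
\end{tabular}
\end{center}
The first entry replaces the value $0.65$ of \cite{ACF}. That computation discards the noise $J^1$ of the retrieved pattern, because $g_1(\sigma)$ is of order one for fixed $\sigma$. However, $\max_\sigma g_1$ is of order $\sqrt N$, so the cross term $\ell_1g_1$ is extensive. The qualitative prediction of \cite{ACF}, retrieval at linear load under noise of order $\sqrt N$, is confirmed.

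Since $F(h)/h$ decreases from $1$, the load \eqref{acA} is positive exactly when $\lambda>1$. For $\lambda<1$ a single matrix $\eta^\mu$ cannot be reliably distinguished from pure noise \cite{PWBM}. The network can still store such patterns if it sees them several times, without being told which presentations belong together.

\begin{Corollary}
Present each of the $K\sim\alpha N$ patterns a fixed number $M$ of times, with independent noises, and sum \eqref{HA} over all $KM$ matrices. Let
\[
M_c=\inf_{h>0}\frac{h\,\big(2\alpha+\lambda F(h)^2\big)}{\lambda^2F(h)^3}.
\]
If $M>M_c$, the network retrieves at $\beta=\lambda/(2\alpha+\lambda)$. If $M<M_c$, it retrieves at no $\beta\in(0,\infty]$, and neither does any stable cost function.
\end{Corollary}

\begin{proof}
A rotation within each group of $M$ coordinates turns the field into $\sum_{\mu\le K}\sqrt M\,\ell_\mu e_\mu+g\in\R^{KM}$. This is case (A) with parameters $(M\alpha,M\lambda)$, except that some of the terms $\ell_\nu$, $\nu\ge2$, are absent. The proofs use only upper bounds on those terms, so they apply unchanged. With these parameters, $\gamma(F(h))>h$ for some $h$ if $M>M_c$, and $m_*=0$ if $M<M_c$.
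\end{proof}

\section{Conclusions}

We have determined the largest load at which the MDAM and the Boolean networks of order $P\ge3$ have pure retrieval states at some temperature. It is the spinodal point of one scalar equation, and every smaller load is achieved on a Nishimori line. For the MDAM, no stable cost function of the Hebbian couplings does better than the quadratic one. The reason is that a barrier makes the retrieved state insensitive to the pattern around which it is sought, and Proposition \ref{prop:slow} limits what an insensitive estimator can know.

Some questions are left open. At a prescribed temperature other than $1/\beta_*$, in particular at zero temperature, we prove only that the critical load is at most $\alpha_c$. We make no claim at $\alpha=\alpha_c$. We also do not describe the set of cues from which a given dynamics reaches the retrieval state.

\appendix

\section{Cavity computations: details}\label{app:cavity}

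We prove Proposition \ref{prop:slow}. Fix a non-principal ultrafilter on the indices of the sequences. In this appendix all limits, including the one defining slowness, are taken along it. Since the ultrafilter is arbitrary, this suffices for \eqref{slowbound}. In case (B), statements about $z$ and $v$ are to be ignored.

Slow functions form a vector space. It is closed under uniformly Lipschitz maps, tensor products and contractions.

\subsection{The slow part of the signal}

Let $z_{\max}$ be the largest modulus in the support of $\pi$.

\begin{Lemma}\label{lem:proj}
Every planted sequence has slow functions $\hat u,\hat v$ with $|\sqrt N\hat u_i|\le1$ and $|\sqrt K\hat v_\mu|\le z_{\max}$, equivariant under relabelling the sites of each layer, such that
\begin{equation}\label{pure}
\lim\E\big[G\cdot\big(u^{\otimes j}\otimes v^{\otimes k}-\hat u^{\otimes j}\otimes\hat v^{\otimes k}\big)\big]=0
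\end{equation}
for all $j,k\ge0$ and every slow tensor $G$ of the corresponding shape.
\end{Lemma}

\begin{proof}
Let $d$ be the infimum of $\lim\E|u-f|^2$ over slow $f$. Projection on the cube $[-N^{-1/2},N^{-1/2}]^N$ decreases both $|u-f|$ and $\Gamma(f)$. So there are slow cube-valued $f^{(l)}$ with $\lim\E|u-f^{(l)}|^2<d+1/l$. At each index, let $\hat u=f^{(l)}$ for the largest $l\le N$ such that $\E|u-f^{(l)}|^2<d+1/l$ and $\E\Gamma(f^{(l)})<1/l$. If there is none, let $\hat u=0$. This $l$ tends to infinity, so $\hat u$ is slow and attains $d$. By convexity, the same holds after averaging $\hat u$ over relabellings.

Minimality gives $\lim\E[(u-\hat u)\cdot f]=0$ for every slow $f$. We construct $\hat v$ in the same way.

Next, let $G=(G_i)_{i\le N}$ be a slow tensor. Although $u$ is not slow, the contraction $\sum_iu_iG_i$ is. Indeed, flipping $\xi_i$ changes only the $i$-th entry of $u$, so
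\[
\Gamma\Big(\sum_iu_iG_i\Big)\le2\,\Gamma(G)+\frac8N\sum_i|G_i|^2=2\,\Gamma(G)+\frac8N|G|^2 .
\]
The same argument applies to $v$. Now contract $G$ in all its indices but one, each with $u$, $v$, $\hat u$ or $\hat v$. The result is a slow vector, so it is orthogonal in the limit to $u-\hat u$ or $v-\hat v$. Replacing the factors one at a time proves \eqref{pure}.
\end{proof}

\subsection{Removing finitely many sites}

Fix a set $I$ of $n$ sites in one layer, and let $x$ be their values. Let $X'$ be the rest of the signal, $W$ the observations that involve $I$, and $D'$ the rest of the data. Then $(D',X')$ is again a planted sequence, with vectors $u',v'$ and slow parts $\hat u',\hat v'$. We have
\[
W=a_x(u',v')+\text{standard Gaussian noise}.
\]
For each of the finitely many $x$, the map $a_x$ is a polynomial of bounded degree. By the scaling of $\theta$, its coefficients are linear maps on tensor products with bounded operator norms. In particular $|a_x|\le C$. A change at a site outside $I$ moves $a_x$ by $O(N^{-1/2})$, so $\Gamma(a_x)\le C$ as well.

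Let $\hat\E$ refer to the model in which $(D',X',x)$ keeps its law but the mean of $W$ is $\hat a_x=a_x(\hat u',\hat v')$.

\begin{Lemma}\label{lem:cavity}
For every slow scalar $f$ there is a uniformly bounded $\tilde f(D',X',W)$, not depending on $x$, such that
\[
\lim\E\,\psi(x,f)=\lim\hat\E\,\psi(x,\tilde f)
\]
for every $\psi$ that is locally Lipschitz in its second argument.
\end{Lemma}

\begin{proof}
Let $\QQ$ be the law under which $W$ is pure noise, independent of $(D',X',x)$. The planted law has density $L=\exp(W\cdot a_x-|a_x|^2/2)$ with respect to $\QQ$. The bounds on $a_x$ give $\E_\QQ L^2\le C$ and $\E_\QQ\Gamma(\ln L)\le C$.

We first make $f$ slow under $\QQ$. Choose $\Lambda\to\infty$ so slowly that $e^{2\Lambda}\E\Gamma(f)\to0$, and put $\chi=\min\{1,(2+\Lambda^{-1}\ln L)_+\}$. Since $\chi$ vanishes where $L\le e^{-2\Lambda}$,
\[
\E_\QQ\Gamma(f\chi)\le2\,\E_\QQ[\chi^2\Gamma(f)]+C\,\E_\QQ\Gamma(\chi)\le2e^{2\Lambda}\E\Gamma(f)+C\Lambda^{-2}\to0 .
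\]
Also $\PP(\chi\ne1)\le e^{-\Lambda}$. Let $\tilde f$ be $f\chi$ with $x$ frozen at one fixed value. Under $\QQ$, the variable $x$ is independent of the others and takes finitely many values, each with a fixed positive probability. Hence $\E_\QQ|f\chi-\tilde f|^2$ and $\E_\QQ\Gamma(\tilde f)$ are at most $C\,\E_\QQ\Gamma(f\chi)$. As $\E_\QQ L^2\le C$, it follows that $f-\tilde f\to0$ in probability under the planted law.

Now fix $x$ and expand $\Phi=\psi(x,\tilde f)$ in Hermite polynomials of $W$. The coefficients are symmetric tensors $\Phi_k(D',X')$. With $\E_W$ the standard Gaussian average, they satisfy
\[
\sum_k|\Phi_k|^2=\E_W\Phi^2,\qquad\sum_k\Gamma(\Phi_k)=\E_W\Gamma(\Phi),\qquad
\E_W\big[\Phi\,e^{W\cdot a-|a|^2/2}\big]=\sum_k\frac{\Phi_k\cdot a^{\otimes k}}{\sqrt{k!}},
\]
where $\Gamma$ now acts on $X'$. By the first two identities, each $\Phi_k$ is slow for the sequence $(D',X')$. By \eqref{pure} for that sequence, $\E[\Phi_k\cdot(a_x^{\otimes k}-\hat a_x^{\otimes k})]\to0$. The series converges uniformly, because $a_x$ and $\hat a_x$ are bounded. Summing over $k$ and averaging over $x$ proves the lemma.
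\end{proof}

\subsection{Proof of Proposition \ref{prop:slow}}

Call $q$ a \emph{bound} if $|\hat u|^2\le q+o(1)$ in probability for every planted sequence with the given parameters. Clearly $1$ is a bound. We show that if $q$ is a bound, then so is $F(t+\gamma^\pi(q))$.

\emph{Hidden sites, case (A).} Let $I$ consist of $n$ hidden sites, and put $f=\prod_{\mu\in I}\sqrt K\hat v_\mu$. Equivariance gives $\E\Gamma(\sqrt K\hat v_\mu)=\E\Gamma(\hat v)$, so $f$ is slow. By exchangeability and \eqref{pure} with $G=\hat v^{\otimes n}$,
\begin{equation}\label{moments}
\lim\E\Big[f\prod_{\mu\in I}z_\mu\Big]=\lim\E(v\cdot\hat v)^n=\lim\E|\hat v|^{2n}=\lim\E f^2 .
\end{equation}
Under $\hat\E$, condition on $(D',X')$. Then $W$ consists of $n$ independent Gaussian observations, one for each $z_\mu$, with the common signal-to-noise ratio
\[
h=\theta^2N^2\sum_{i<j}(\hat u'_i\hat u'_j)^2\le sq^2+o(1)\quad\text{in probability}.
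\]
The function $\tilde f$ sees these $z_\mu$ only through $W$. The Cauchy--Schwarz inequality therefore gives
\[
\hat\E\Big[\tilde f\prod_{\mu\in I}z_\mu\Big]\le\big(\hat\E\tilde f^2\big)^{1/2}\big(\E F_\pi(h)^n\big)^{1/2}.
\]
With Lemma \ref{lem:cavity} and \eqref{moments}, we obtain $\lim\E|\hat v|^{2n}\le F_\pi(sq^2)^n$. Since $n$ is arbitrary, $|\hat v|^2\le F_\pi(sq^2)+o(1)$ in probability, for every planted sequence.

\emph{Visible sites.} Let $I$ consist of $n$ visible sites, and put $f=\prod_{i\in I}\sqrt N\hat u_i$. The observations that involve two or more sites of $I$ have a mean of squared norm $O(1/N)$. Under $\hat\E$ they can be replaced by pure noise, at a cost $o(1)$ in total variation. The others form $n$ independent observations of the $\xi_i$. Their signal-to-noise ratio is at most
\[
t+\theta^2NK\,|\hat u'|^2|\hat v'|^2\ \ \text{(A)},\qquad
t+\frac{\theta^2N^{P-1}}{(P-1)!}\,|\hat u'|^{2(P-1)}\ \ \text{(B)}.
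\]
In both cases this is at most $t+\gamma^\pi(q)+o(1)$ in probability. The previous argument gives $\lim\E|\hat u|^{2n}\le F(t+\gamma^\pi(q))^n$ for all $n$, so $F(t+\gamma^\pi(q))$ is a bound.

The iterates of this map, started at $1$, decrease to $m_*^\pi(t)$, which is therefore a bound. For slow $f$ we conclude that
\[
\lim\E[u\cdot f]=\lim\E[\hat u\cdot f]\le\sqrt{m_*^\pi(t)}\,\lim\E|f|,
\]
which is \eqref{slowbound}.\qed

\section{Evaluation of the non-retrieved patterns}\label{app:others}

We prove Lemma \ref{lem:transfer}. For fixed $\sigma$ the $m_\nu$ are independent, and $\E e^{aNm_\nu^2}\le(1-2a)^{-1/2}$ for $0\le a<1/2$.

\subsection{The minimal network}

Write $V=V^\circ+\ell$, with $V^\circ=\ell_1e_1+g$ and $\ell=\sum_{\nu\ge2}\ell_\nu e_\nu$. Without changing the law, we may replace $V^\circ$ by $OV^\circ$, where $O$ is an independent uniform rotation fixing $e_1$. This leaves $Z^\circ$ unchanged. Condition on $(\xi^1,V^\circ)$, on the likely event $\|V^\circ\|\le L\sqrt N$.

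A uniform unit vector in $\R^{K-1}$ is sub-Gaussian with variance proxy $1/(K-1)$. So, for each $\sigma$,
\[
\E_O\,e^{-\beta(\cH-\cH^\circ)}=\E_O\,e^{\beta\,OV^\circ\cdot\ell+\beta|\ell|^2/2}\le e^{C|\ell|^2}\le C\prod_{\nu\ge2}e^{C_1Nm_\nu^4}.
\]
If $C_1\varepsilon^2\le1/4$, then
\begin{align*}
\E\big[e^{C_1Nm_\nu^4};\,|m_\nu|\le\varepsilon\big]&\le1+C_1N\,\E\big[m_\nu^4e^{Nm_\nu^2/4}\big]\le1+C/N,\\
\E\big[e^{C_1Nm_\nu^4};\,\varepsilon/2<|m_\nu|\le\varepsilon\big]&\le e^{-N\varepsilon^2/32}\,\E e^{3Nm_\nu^2/8}\le2e^{-N\varepsilon^2/32}.
\end{align*}
The conditional mean of $Z_\varepsilon(I)$ is thus at most $CZ^\circ(I)$. That of $Z_\varepsilon(I)-Z_{\varepsilon/2}(I)$ is at most $CKe^{-N\varepsilon^2/32}Z^\circ(I)$.

For the lower bound, note that $\E|\ell(\sigma)|^2\le C$ for each $\sigma$. With high probability, at least half of $Z^\circ(I)$ is therefore carried by configurations with $|\ell|\le N^{1/4}$ and $\max_{\nu\ge2}|m_\nu|\le\varepsilon$. On them $|\cH-\cH^\circ|\le CN^{3/4}$, so $Z_\varepsilon(I)\ge e^{-o(N)}Z^\circ(I)$. Markov's inequality and the concentration of $\ln Z^\circ$ give (a) and (b).

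\subsection{The Boolean network}

We use Lindeberg's replacement method, one pattern at a time. For $\nu\ge2$ put
\[
H_\nu=N^{1-P}\sum_T\xi^\nu_T\sigma_T,\qquad\tilde H_\nu=H_\nu\,\mathbf 1\{|m_\nu|\le\varepsilon\},\qquad G_\nu=N^{1-P}\sum_TJ^\nu_T\sigma_T ,
\]
with independent standard Gaussian $J^\nu_T$. The power sums of the variables $\xi_i^\nu\sigma_i$ equal $Nm_\nu$ or $N$. Newton's identities then give $|H_\nu|\le CN^{1-P/2}(1+|\sqrt Nm_\nu|^P)$. In particular $|\tilde H_\nu|\le C+C\varepsilon^{P-2}Nm_\nu^2$. For small $\varepsilon$, both $R=\tilde H_\nu$ and $R=G_\nu$ satisfy
\begin{equation}\label{mom}
\E e^{4\beta|R(\sigma)|}\le C,\qquad\E|R(\sigma)|^k\le C_kN^{k(1-P/2)}\qquad\text{for all }\sigma .
\end{equation}
The processes $H_\nu$ and $G_\nu$ have the same mean and covariance. Truncation changes these by exponentially small amounts.

Let $\tilde Z=\sum_{m_1\in I}\exp\big(\beta H_1+\beta\sum_{\nu\ge2}\tilde H_\nu\big)$, where $H_1$ is the term of the first pattern. Let $\mv\cdot$ be any probability measure on configurations that is independent of $R$. By Jensen's inequality, $1/\mv{e^{bR}}\le\mv{e^{\beta|R|}}$ for $0\le b\le\beta$. Hence, for $k=1,3$,
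\begin{equation}\label{der}
\Big|\frac{d^k}{db^k}\ln\mv{e^{bR}}\Big|\le C\,\mv{|R|^ke^{\beta|R|}}\,\mv{e^{\beta|R|}} .
\end{equation}
By Taylor's formula and \eqref{mom}, replacing one $\tilde H_\nu$ by $G_\nu$ changes the expected log-partition function by $O(N^{3-3P/2})$. Summing over $\nu$,
\[
|\E\ln\tilde Z-\E\ln Z^\circ(I)|\le CN^{2-P/2}=o(N).
\]
The Efron--Stein inequality and \eqref{der} with $k=1$ give $\operatorname{Var}\ln\tilde Z\le CKN^{2-P}\le CN$.

Finally, let $\mv\cdot$ be the Gibbs measure of $\tilde Z$ without the pattern $\nu$. The fraction of $\tilde Z$ carried by $\{|m_\nu|>\varepsilon/2\}$ is at most
\[
\mv{\mathbf 1\{|m_\nu|>\varepsilon/2\}\,e^{\beta|\tilde H_\nu|}}\,\mv{e^{\beta|\tilde H_\nu|}}.
\]
Its mean is exponentially small, by H\"older's inequality and \eqref{mom}. After summing over $\nu$ we get, with high probability,
\[
(1-e^{-cN})\,\tilde Z\le Z_{\varepsilon/2}(I)\le Z_\varepsilon(I)\le\tilde Z .
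\]
This proves (a) and (b).\qed

\section{Analysis of the self-consistency equation}\label{app:scalar}

We prove Lemma \ref{lem:scalar}.

(a) Let $k$ have density $\frac12\operatorname{sech}(\pi k/2)$, whose characteristic function is $\operatorname{sech}$, and put $R=(1+k^2)/2$. A Gaussian shift followed by symmetrisation gives
\[
1-F(h)=e^{-h/2}\int Dx\,\operatorname{sech}(\sqrt h\,x)=\E e^{-hR},\qquad
\frac{F(h)}h=\int_0^\infty e^{-hy}\,\PP(R>y)\,dy .
\]
So $F$ increases strictly from $0$ to $1$, and $F(h)/h$ decreases strictly from $\E R=1$ to $0$.

We claim that $\ln F$ is concave in $\ln h$. The density of $|k|$ is log-concave and equals $1$ at the origin, so its hazard rate is at least $1$. At $y=(1+k^2)/2$ with $k>0$, this gives
\[
-\frac{d\ln\PP(R>y)}{d\ln y}\ge\frac{1+k^2}{2k}\ge1 .
\]
For $a\in(0,1)$, the function $y^a\PP(R>y)$ therefore increases on $(0,1/2]$ and decreases afterwards. For $b>0$, the function $F(h)/h-bh^{a-1}$ is the Laplace transform of $\PP(R>y)-b'y^{-a}$, for some $b'>0$. The latter changes sign at most twice. A Laplace transform has no more zeros than the original function has sign changes \cite[Part V, Ch.~1]{PS}. Since $F(h)<bh^a$ near $0$ and near $\infty$, the set $\{h:F(h)>bh^a\}$ is an interval or is empty. Every chord of $\ln F$ against $\ln h$ has slope in $(0,1)$. The graph thus never passes below a chord, which proves the claim.

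It follows that $\ln F^{-1}$ is convex in $\ln m$. In both cases $\ln\gamma$ is concave in $\ln m$. Hence $\ln(F^{-1}/\gamma)$ is convex in $\ln m$, and it tends to $+\infty$ as $m\to0$ and as $m\to1$. If $\alpha<\alpha_c$ it takes a negative value. It is then negative exactly on an interval $(m_-,m_*)$, and strictly increasing after $m_*$. Writing $\Theta=\gamma\,(F^{-1}/\gamma-1)$ proves (a).

(b) Let $B=b+\sqrt h\,x$. The minimiser $b=b(h)$ solves $\E\tanh B=m$. The derivative of the minimum with respect to $h$ is $\frac12\E[\tanh B-\tanh^2B]$. For $y>0$, the densities of $B$ at $y$ and $-y$ have ratio $e^{2by/h}$, while $(1+\tanh y)/(1-\tanh y)=e^{2y}$. Pairing $y$ with $-y$ shows that the derivative has the sign of $b(h)-h$, which is the sign of $m-F(h)$. The maximum is therefore attained at $h=b=F^{-1}(m)$. By stationarity, its derivative in $m$ is $-F^{-1}(m)/2$. It tends to $0$ as $m\to1$, because $1-F(h)\le e^{-h/2}$ and $\int Dx\,\ln2\cosh(h+\sqrt h\,x)-h\to0$. This proves (b).

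(c) Let $\pi_k$ be the law of a normalised sum of $k$ independent signs, and let $\phi$ be the standard Gaussian density. For $h>0$,
\[
F_{\pi_k}(h)=\int\frac{\big(\int z\,\phi(y-\sqrt h\,z)\,\pi_k(dz)\big)^2}{\int\phi(y-\sqrt h\,z)\,\pi_k(dz)}\,dy .
\]
The integrand converges pointwise, by the central limit theorem. It is dominated by $\int z^2\phi(y-\sqrt h\,z)\,\pi_k(dz)$, which converges pointwise and, like its limit, has integral $1$. Hence $F_{\pi_k}(h)$ tends to the Gaussian value $h/(1+h)$. By monotonicity the convergence is locally uniform, so $\gamma^{\pi_k}\to\gamma$ uniformly on $[0,1]$. Every limit point of $m_*^{\pi_k}(t)$ then solves $m=F(t+\gamma(m))$, and is at most $m_*(t)$.\qed

\end{document}
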